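# Smoothing over the Empirical Support: The Cost of Unknown Gaps in Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An empty cell may be a gap in the support or a category that the sample missed. We determine what this ambiguity costs when gaps may lie anywhere in a finite set. The main tool is an exact property of i.i.d. samples. If a uniformly chosen subset of odd size is discarded from each observed category, the remaining observations are conditionally i.i.d. from the true distribution restricted to the observed categories. Any method designed for a known support can therefore be run on the empirical support.

Consider any model that is closed under deletion of categories and whose known-support minimax risk falls no faster than the root-$n$ rate. We show that its minimax total variation risk with unknown support is, up to constants, the known-support risk plus the largest expected missing mass. When the second term is negligible, not knowing the support costs an arbitrarily small fraction of the sample. For ordered data with $\beta$-Hölder log-probabilities and nonzero probabilities at least $1/k$, for large $k$, gaps cease to matter at $n/k=\frac{\beta}{2\beta+1}\log n$. In that model the relative probabilities of the categories in the support, observed or not, can be estimated consistently if and only if $n^2/k\to\infty$. For tables of fixed dimension in which gaps are entire levels of a variable, only the missing masses of the margins matter.

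## 1 Introduction

A smoother for categorical data must decide what to do with empty cells. If it fills them, it puts probability on outcomes that may be impossible. If it skips them, it treats as fixed a set that was selected by the data.

Racine, Li and Yan (2017) drew attention to this problem for ordered data. They proposed an *empirical support* kernel, normalized over the categories at hand, with the aim of adapting to gaps without assumptions on their location. Their theory holds the distribution fixed, so every category is eventually observed. Smoothing is most useful when the number of categories grows with the sample size, and then the empirical support need not be the true one. This leaves open whether any estimator can adapt to unknown gaps, and at what price.

We answer this question for general models. There are four main results.

1. A simple randomization, which we call the *parity split*, extracts an exact i.i.d. sample from the distribution restricted to the empirical support (Theorem 3.1). On average it keeps half of the observations that are not singletons.

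2. For models closed under deletion of categories, the price of unknown gaps is the expected missing mass (Theorems 3.2 and 4.1). The lower bound holds for every such model. The upper bound matches it when the known-support risk falls no faster than the root-$n$ rate.

3. Any known-support estimator can be extended to the empty cells. If the nonzero probabilities are of comparable size, the extension recovers their ratios with effective sample size $\min\{n,n^2/k\}$, where $k$ is the size of the support (Theorem 3.3).

4. For smooth ordered models these bounds give the minimax rates at all degrees of sparsity, with a sharp threshold at which gaps stop mattering (Theorem 5.1 and Corollary 5.1).

Section 6 treats multivariate data. Our lower bounds use the freedom to place gaps anywhere. If the gaps are known to be few or regularly spaced, the price may be smaller.

## 2 Background

Let $X_1,\dots,X_n$ be i.i.d. with probability mass function $p$ on a finite set $\mathcal X$. Write $\mathcal D=\{x:p(x)>0\}$ for the support and $T=\{X_1,\dots,X_n\}$ for the empirical support. For a nonnegative function $f$, put $f(S)=\sum_{x\in S}f(x)$, and put $f_S=f\mathbf 1_S/f(S)$ when $f(S)>0$. Our loss is the total variation distance $d(p,q)=\frac12\sum_x|p(x)-q(x)|$. The expected *missing mass* is

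$$M_n(p)=E[1-p(T)]=\sum_x p(x)(1-p(x))^n .$$

A *rule* $A$ takes a nonempty set $S$ and observations $y\in S^m$, $m\ge0$, and returns a probability mass function $A(S,y)$ on $S$. For integer data and $m\ge1$, the estimator of Racine, Li and Yan (2017) is the rule

$$A(S,y)(x)=\frac1m\sum_{i=1}^m\frac{\lambda^{|y_i-x|}}{\sum_{z\in S}\lambda^{|y_i-z|}},\qquad x\in S. \tag{1}$$

Applying a rule to $T$ and the full sample distorts its input. A Poisson count with mean $\theta$ has mean $\theta/(1-e^{-\theta})$ given that it is nonzero. Two groups of cells with expected counts $1$ and $1/2$ thus appear, on the empirical support, to be in the ratio $1.24$ instead of $2$.

A model $\mathcal P$ is *hereditary* if $p\in\mathcal P$ and $p(S)>0$ imply $p_S\in\mathcal P$. Any family of weight functions $f$, such as smooth, monotone or log-linear ones, generates the hereditary model of all $f_S$. Bounding the size of the support from above, or the nonzero probabilities from below, preserves this property. We compare

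$$R_n=\inf_A\sup_{p\in\mathcal P}E\,d\big(A(\mathcal D,X_1,\dots,X_n),p\big),\qquad
U_n=\inf_{\hat p}\sup_{p\in\mathcal P}E\,d(\hat p,p),\qquad
M_n=\sup_{p\in\mathcal P}M_n(p),$$

where $\hat p$ is a probability mass function computed without knowledge of $\mathcal D$. Thus $R_n$ and $U_n$ are the minimax risks with known and unknown support. The infimum defining $R_n$ is attained, by compactness, and $R_n$ is nonincreasing in $n$.

Kernel estimators on a specified set of cells go back to Aitchison and Aitken (1976) and Wang and van Ryzin (1981). Burman (1987) and Hall and Titterington (1987) studied them in sparse tables. Classical models for incomplete tables take the structural zeros as known (Goodman (1968); Bishop et al. (1975)). The missing mass originates with Good (1953) and Robbins (1968). Orlitsky and Suresh (2015), Valiant and Valiant (2016), Mourtada (2025) and Han et al. (2025) give strong guarantees for unordered alphabets, where no structure links the cells. Kontonis et al. (2019) estimate a Gaussian distribution truncated to an unknown set of bounded complexity.

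Several earlier ideas are close to ours. Conditioning on the units that were observed is standard for truncated counts (Sanathanan (1972)). Splitting data by external randomization underlies data fission and data thinning (Leiner et al. (2025); Neufeld et al. (2024)). Baldin and Reiß (2016) use the fact that a Poisson process, given its convex hull, remains Poisson inside the hull. We have not found the parity split in the literature.

Two standard arguments give partial versions of our upper bound. One can find the support from half of the sample and apply a rule to the other half. This costs $M_{n/2}$, which can be as large as $\sqrt{M_n}$. Alternatively, a minimum distance estimator over a Vapnik–Chervonenkis class (Yatracos (1985); Devroye and Lugosi (2001)) is robust enough to be run on $T$, at a constant multiple of the missing mass. The results below apply to arbitrary rules and pay $M_n$ with coefficient one.

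## 3 Estimation on the Empirical Support

### 3.1 The Parity Split

Independently for each $x\in T$, choose uniformly among the subsets of odd size of the observations equal to $x$, and discard that subset. Let $O_x$ be the number discarded from category $x$, with $O_x=0$ for $x\notin T$. Let $Y=(Y_1,\dots,Y_m)$ be the retained observations in their original order. The vector $O=(O_x)$ determines both $T$ and $m$.

**Theorem 3.1.** *For every $p$ and $n\ge1$, conditionally on $O$, the observations $Y_1,\dots,Y_m$ are i.i.d. from $p_T$. If $F_1$ is the number of categories observed exactly once, then $E(m\mid X_1,\dots,X_n)=(n-F_1)/2$.*

All proofs are in the appendix. As an example, take $n=3$ and $T=\{a,b\}$. The split retains $a$ when the sample consists of $a,a,b$, and retains $b$ when it consists of $a,b,b$. These two events have probabilities in the ratio $p(a):p(b)$, as required.

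No exact method can keep many more observations.

**Proposition 3.1.** *Suppose that a randomized procedure turns $X_1,\dots,X_n$ into $m$ and $Y_1,\dots,Y_m$ so that, for every $p$, the $Y_i$ are i.i.d. from $p_T$ given $(T,m)$. Then $m\le n-|T|$ almost surely on the event $|T|\ge2$.*

The parity split attains this bound when no category occurs more than twice. For every sample it attains at least half of the bound on average.

**Remark.** Under Poisson sampling, an observed cell with mean $\theta$ leaves a retained count that is exactly Poisson with mean $\theta/2$. This reflects the identity $e^\theta-1=2e^{\theta/2}\sinh(\theta/2)$, and it removes the distortion described in Section 2.

**Remark.** Suppose that a test of a hereditary null model has the correct level for every known support and sample size. By Theorem 3.1 it has the correct level when applied to $(T,Y)$. For example, exact tests of quasi-independence (Diaconis and Sturmfels (1998)) remain exact when the structural zeros are unknown.

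### 3.2 An Estimator of $p(x)$

Given any rule $A$, such as (1), we estimate $p$ by

$$\hat p=A(T,Y).$$

Call $\rho:(0,\infty)\to[0,\infty)$ a *rate for $A$ up to sample size $n$* if $t\rho(t)$ is concave and nondecreasing and

$$E\,d\big(A(\mathcal D,X_1,\dots,X_m),p\big)\le\rho(m+1)\qquad\text{for all }p\in\mathcal P,\ 0\le m\le n. \tag{2}$$

Such a $\rho$ is nonincreasing. The functions $Ct^{-a}$ with $0\le a\le1$, and minima of them, have the required shape.

**Theorem 3.2.** *Let $\mathcal P$ be hereditary and let $\rho$ be a rate for $A$ up to sample size $n$. Then, for every $p\in\mathcal P$,*

$$E\,d(\hat p,p)\le\rho\Big(\frac{n+1}2\Big)+M_n(p).$$

The loss is convex, so averaging $\hat p$ over the split gives a nonrandomized estimator with the same guarantee.

### 3.3 An Estimator for the Empty Cells

In a sparse table $M_n(p)$ is close to one, and Theorem 3.2 says little. We can still ask how probable an empty cell is if it belongs to the support. Define

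$$\hat f(x)=A(T\cup\{x\},Y)(x),\qquad x\in\mathcal X.$$

Adding the query point to the sample in this way is a device from prediction theory (Haussler et al. (1994)). We judge $\hat f$ by $d(\hat f_{\mathcal D},p)$, which measures the error in the relative probabilities over the whole support. The set $\mathcal D$ enters the loss but is not used to compute $\hat f$.

**Theorem 3.3.** *Let $\mathcal P$ be hereditary and let $\rho$ be a rate for $A$ up to sample size $n+1$. For $p\in\mathcal P$, let $\kappa=\max_{x,z\in\mathcal D}p(x)/p(z)$. Then*

$$E\,d(\hat f_{\mathcal D},p)\le4\kappa\,\rho\Big(\frac12\min\Big\{n,\frac{n^2}{|\mathcal D|}\Big\}\Big)+\frac1{n+1}.$$

## 4 The Minimax Cost of an Unknown Support

We say that the known-support risk *falls no faster than the root-$n$ rate*, with constant $B$, if

$$\max\Big\{1,\ \max_{0\le m\le n}\sqrt{m+1}\,R_m\Big\}\le B\sqrt n\,R_n. \tag{3}$$

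This holds with bounded $B$ whenever $R_m$ is of exact order $(m+1)^{-a}$ for some $0\le a\le1/2$.

**Theorem 4.1.** *Let $\mathcal P$ be hereditary.*

*(i) For every $n\ge1$, $\ U_n\ge\max\{R_n,\ M_n/6\}$.*

*(ii) Under (3), $\ U_n\le\sqrt2\,BR_n+M_n$.*

*(iii) Under (3), for $n\ge4$ and $0<\delta\le1/2$,*

$$U_n\le R_{\lfloor(1-\delta)n\rfloor}+M_n+5B\delta^{-1/2}M_n^{\delta/4}R_n .$$

The bounds are nonasymptotic, so the model may change with $n$. If $B$ stays bounded, parts (i) and (ii) give

$$U_n\asymp R_n+M_n .$$

If also $M_n=o(R_n)$, then part (iii) gives, for every fixed $\delta\in(0,1/2]$,

$$R_n\le U_n\le(1+o(1))\,R_{\lfloor(1-\delta)n\rfloor}. \tag{4}$$

Knowledge of the support is then worth less than any fixed fraction of the sample.

## 5 Ordered Data with Unknown Gaps

Let $\mathcal X=\{1,\dots,c\}$. For $\beta,L>0$, let $\Sigma(\beta,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

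For an integer $k\le c$, let $\mathcal H$ consist of all $p$ of the form

$$p(x)\propto e^{g(x/c)}\mathbf 1(x\in\mathcal D),\qquad g\in\Sigma(\beta,L),$$

such that $p(x)\ge1/k$ on $\mathcal D$. The set $\mathcal D$ is otherwise arbitrary, so $\mathcal H$ is hereditary.

Let $W_n=\inf_{\hat f}\sup_{p\in\mathcal H}E\,d(\hat f_{\mathcal D},p)$ be the minimax risk for the relative probabilities. Here $\hat f\ge0$ is computed without knowledge of $\mathcal D$, and the loss is one if $\hat f(\mathcal D)=0$. Put

$$\alpha=\frac{\beta}{2\beta+1},\qquad\psi(t)=\min\big\{1,\ \sqrt{k/t},\ t^{-\alpha}\big\}.$$

**Theorem 5.1.** *For the model $\mathcal H$, with $1024\le k\le c$ and $n\ge1$,*

$$R_n\asymp\psi(n),\qquad U_n\asymp\psi(n)+(1-1/k)^n,\qquad W_n\asymp\psi\big(\min\{n,n^2/k\}\big),$$

*with constants depending only on $\beta$ and $L$. For each integer $\ell\ge0$, the upper bounds are attained for all $\beta\le\ell+1$, $L$ and $k$ by estimators that use none of these three quantities. The constants then also depend on $\ell$.*

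The rule behind these bounds is a piecewise polynomial projection (Lemma 8.3). We make no claim that the kernel in (1) attains them.

**Corollary 5.1.** *Fix $\beta$ and $L$, let $n\to\infty$, and let $1024\le k\le c$ depend on $n$. Put $\Delta_n=n/k-\alpha\log n$.*

*(i) $W_n\to0$ if and only if $n^2/k\to\infty$. Also, $U_n\to0$ if and only if $n/k\to\infty$.*

*(ii) If $\Delta_n\to-\infty$, then $U_n/R_n\to\infty$. If in addition $c/k\to\infty$, then $U_n\sim e^{-n/k}$.*

*(iii) If $\Delta_n\to+\infty$, then (4) holds.*

Part (ii) shows that the coefficient of the missing mass in Theorems 3.2 and 4.1 cannot be lowered in the upper bounds.

**Remark.** Observing all of $k$ equally likely categories requires $n/k$ to be about $\log k$. Since $\alpha<1/2$, the gaps stop mattering well before that point. At the threshold, about $kn^{-\alpha}$ of the categories are still unobserved.

## 6 The Multivariate Case

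The results above apply to any table whose individual cells may be gaps. Racine, Li and Yan (2017) instead take the support to be a product, so that a gap is an entire level of one variable. The price is then much smaller.

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_r$, and let $p^{(s)}$ be the $s$th marginal of $p$. In this section $\mathcal D$ denotes the product of the marginal supports, including in (2) and in the definition of $R_n$. Likewise $T=T_1\times\dots\times T_r$ is the product of the marginal empirical supports.

Perform the parity split on the full sample once for each variable, independently, using the levels of that variable as the categories. Let $Y$ consist of the $m$ observations that survive all $r$ splits.

**Theorem 6.1.** *Given $(T,m)$, the retained observations are i.i.d. from $p_T$. Suppose that $\mathcal P$ is closed under conditioning on product sets and that $\rho$ is a rate for $A$ up to sample size $n$. Then, for every $p\in\mathcal P$,*

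$$E\,d(A(T,Y),p)\le\rho\Big(\frac{n+1}{2^r}\Big)+\sum_{s=1}^rM_n(p^{(s)}),\qquad U_n\ge\frac16\max_sM_n(p^{(s)}).$$

*In particular, under (3), $U_n\asymp R_n+\sup_{p\in\mathcal P}\max_sM_n(p^{(s)})$, with constants depending only on $r$ and $B$.*

If every level in each marginal support has probability at least $1/k$, the gap term is at most $re^{-n/k}$. It is below $r/n$ once $n\ge k\log n$, although the table may have $k^r$ cells, almost all of them empty.

## 7 Summary

The parity split turns the empirical support into a known support, with an exact conditional sample attached. It transfers estimators and tests from known to unknown supports without any assumption on how they work. For hereditary models satisfying (3), the additional minimax risk is governed by the missing mass alone. For smooth ordered data, relative probabilities become estimable beyond $n\asymp\sqrt k$, the distribution itself beyond $n\asymp k$, and the gaps stop mattering beyond $n=\alpha k\log n$.

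## 8 Appendix: Proof of the Main Results

We write $P_n$ and $E_n$ for probability and expectation, including the split, at sample size $n$. Three lemmas used below are proved in Section 8.6.

### 8.1 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* A set with $N\ge1$ elements has $2^{N-1}$ subsets of odd size. Given the sample, every admissible discarded set therefore has probability $2^{|T|-n}$. This depends on the sample only through $T$.

Let $o$ have odd positive entries on a set $T$ and zeros elsewhere, and let $m=n-\sum_xo_x\ge0$. The sequences compatible with $O=o$ are exactly those $y\in T^m$. Counting the positions of the discarded values gives

$$P_n(O=o,\,Y=y)=\frac{n!}{m!}\,2^{|T|-n}\prod_{x\in T}\frac{p(x)^{o_x}}{o_x!}\ \prod_{i=1}^mp(y_i). \tag{5}$$

As a function of $y\in T^m$, this is proportional to $\prod_ip(y_i)$, which proves the first claim. A singleton is always discarded. In a category with at least two observations, each is discarded with probability $1/2$. This proves the second claim. $\square$

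*Proof of Proposition 3.1.* Fix a set $T$ with $|T|\ge2$, an integer $m$ and $x\in T$, and consider distributions with support $T$. Let $Q(p)$ be the probability of obtaining the pair $(T,m)$. Let $Q_x(p)$ be the probability of obtaining this pair together with $Y=(x,\dots,x)$.

Summing over samples represents both as homogeneous polynomials of degree $n$ in $(p(z))_{z\in T}$, with nonnegative coefficients. Both are divisible by $\prod_{z\in T}p(z)$. By assumption $Q_x(p)=Q(p)p(x)^m$ on the open simplex. By homogeneity,

$$Q_x(p)\Big(\sum_{z\in T}p(z)\Big)^m=Q(p)\,p(x)^m$$

as polynomials. Since $|T|\ge2$, the linear form $\sum_zp(z)$ is coprime to each variable. Hence $(\sum_zp(z))^m\prod_zp(z)$ divides $Q$. Either $m+|T|\le n$, or $Q=0$. In the second case no sample with empirical support $T$ can produce this $m$. $\square$

### 8.2 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The distribution $p$ is a mixture in which $p_T$ has weight $p(T)$. By convexity,

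$$d(\hat p,p)\le1-p(T)+p(T)\,d(\hat p,p_T).$$

Take expectations and apply Lemma 8.2 with $s=1$. $\square$

*Proof of Theorem 3.3.* For nonnegative $u$ with $u(\mathcal D)>0$,

$$\sum_{x\in\mathcal D}|u_{\mathcal D}(x)-u(x)|=|1-u(\mathcal D)|\le\sum_{x\in\mathcal D}|u(x)-p(x)|.$$

Taking $u=p(T)\hat f$ and using the triangle inequality gives

$$d(\hat f_{\mathcal D},p)\le\sum_{x\in\mathcal D}|p(T)\hat f(x)-p(x)|. \tag{6}$$

Put $s=\min\{1,(n+1)\sum_xp(x)^2\}$ and $\nu=\frac12\min\{n,n^2/|\mathcal D|\}$. Then $E_np(T)\le E_{n+1}p(T)\le s$. Also $\nu\le(n+1)s/2$, because $\sum_xp(x)^2\ge1/|\mathcal D|$. By Lemma 8.2, the terms of (6) with $x\in T$ contribute at most $2s\rho(\nu)$ in expectation.

For $x\in\mathcal D\setminus T$, write $S=T\cup\{x\}$. Since $p(x)-p(T)p_S(x)=p(x)p_S(x)$,

$$|p(T)\hat f(x)-p(x)|\le p(S)\,|A(S,Y)(x)-p_S(x)|+p(x)p_S(x).$$

Let $p_{\min}$ be the smallest nonzero probability. By Lemma 8.1(ii), and then Lemma 8.2 at sample size $n+1$, these terms contribute at most

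$$\frac{2E_{n+1}\big[p(T)\,d(A(T,Y),p_T)\big]}{(n+1)p_{\min}}+\frac1{n+1}\le\frac{2s\rho(\nu)}{(n+1)p_{\min}}+\frac1{n+1}.$$

The result follows from $s\le1\le\kappa$ and $s\le(n+1)\kappa p_{\min}$. $\square$

### 8.3 Proof of Theorem 4.1

*Part (i).* An estimator that knows $\mathcal D$ can move into $\mathcal D$ any mass placed outside it without increasing the loss. Hence $U_n\ge R_n$.

Fix $p\in\mathcal P$. Draw $S\subseteq\mathcal D$ with probability proportional to $p(S)^n$, and then draw the sample from $p_S\in\mathcal P$. The joint probability of $S$ and the sample is proportional to $\mathbf 1(T\subseteq S)\prod_ip(X_i)$. Given the sample, $S$ is therefore uniform on the sets between $T$ and $\mathcal D$. The set $S'=T\cup(\mathcal D\setminus S)$ has the same conditional law. Moreover,

$$d(p_S,p_{S'})\ge p_{S'}(\mathcal D\setminus S)\ge1-p(S).$$

By the triangle inequality, every estimator has Bayes risk at least $\eta/2$, where $\eta=E[1-p(S)]$.

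To bound $\eta$, pair each set that omits $x$ with the set obtained by adding $x$. This gives

$$P(x\notin S)=E\big[\mathbf 1(x\in S)\,(1-p(x)/p(S))^n\big],$$

and hence

$$\eta=E\sum_{x\in S}p(x)\Big(1-\frac{p(x)}{p(S)}\Big)^n .$$

For $x\in S$, convexity of $(1-u)^n$ on $[0,1]$ and the bound $nu(1-u)^{n-1}\le1$ yield

$$\Big(1-\frac{p(x)}{p(S)}\Big)^n\ge(1-p(x))^n-\frac{1-p(S)}{p(S)}.$$

Also $\sum_{x\in S}p(x)(1-p(x))^n\ge M_n(p)-(1-p(S))$. Thus $\eta\ge M_n(p)-2\eta$, and so $U_n\ge\eta/2\ge M_n(p)/6$.

*Part (ii).* Put $K=B\sqrt nR_n\ge1$, and let $A$ be minimax at every sample size. By (3), $\rho(t)=K/\sqrt t$ is a rate for $A$ up to sample size $n$. Apply Theorem 3.2.

*Part (iii).* Keep $K$ and $A$. Let $n_0=\lceil\delta n/2\rceil$ and $n_1=n-n_0\ge n/2$. Let $T_0$ be the empirical support of the first $n_0$ observations, and put $w=1-p(T_0)$. By Jensen's inequality,

$$\mu:=Ew=M_{n_0}(p)\le M_n(p)^{n_0/n}\le M_n^{\delta/2}.$$

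Of the last $n_1$ observations, let $a$ fall in $T_0$ and $b$ outside it. Given $(T_0,a)$, the two groups are i.i.d. from $p_{T_0}$ and from $q=p_{\mathcal X\setminus T_0}$. Terms involving $q$ are omitted when $w=0$.

Let $\hat p_1$ be the result of applying $A$ to $T_0$ and the first group. Let $\hat p_2$ be the estimator of Theorem 3.2 computed from the second group, chosen arbitrarily if $b=0$. For $\tilde p=(a\hat p_1+b\hat p_2)/n_1$,

$$d(\tilde p,p)\le|b/n_1-w|+w\,d(\hat p_2,q)+(1-w)\,d(\hat p_1,p_{T_0}). \tag{7}$$

The first term has expectation at most $\sqrt{\mu/n_1}$. For the other two we use $E(Z+1)^{-1}\le1/(n_1v)$ when $Z$ is binomial with parameters $n_1$ and $v>0$.

By Theorem 3.2, the second term has expectation at most

$$E[wM_b(q)]+\sqrt2K\,E\big[w(b+1)^{-1/2}\big]\le M_n(p)+K\sqrt{2\mu/n_1}.$$

Here $E[wM_b(q)]=M_n(p)$, because both sides are the expected mass of the categories missed by the entire sample. The case $b=0$ is covered by $M_0(q)=1$.

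For the third term put $m_0=\lfloor(1-\delta)n\rfloor$. If $a<m_0$, then $b\ge\delta n/2$. Markov's inequality therefore gives $P(a<m_0)\le2\mu/\delta$. By (3) and the Cauchy–Schwarz inequality,

$$E[(1-w)R_a]\le R_{m_0}+K\Big(E\frac{(1-w)^2}{a+1}\Big)^{1/2}P(a<m_0)^{1/2}\le R_{m_0}+K\sqrt{\frac{2\mu}{\delta n_1}}.$$

Adding the three bounds, the expectation of (7) is at most

$$R_{m_0}+M_n+K\sqrt{\mu/n_1}\,\big(1+\sqrt2+\sqrt{2/\delta}\big)\le R_{m_0}+M_n+5BR_n\sqrt{\mu/\delta}.$$

The bound on $\mu$ completes the proof. $\square$

### 8.4 Proofs of Theorem 5.1 and Corollary 5.1

*Upper bounds.* In $\mathcal H$ we have $|\mathcal D|\le k$ and $\kappa\le e^{2L}$. Also $M_n=(1-1/k)^n$, with equality attained by a uniform distribution on $k$ cells. Lemma 8.3 gives a rule with rate $C\psi$. The upper bounds and the adaptivity claim follow from Theorems 3.2 and 3.3, since $\psi(t/2)\le2\psi(t)$ and $1/(n+1)\le\psi(n)$.

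*Reduction of the lower bounds.* We will show that $R_n\gtrsim\psi(n)$ and $W_n\gtrsim\psi(n^2/k)$. The remaining claims then follow from $W_n\ge R_n$ and Theorem 4.1(i).

We use two standard facts (Tsybakov (2009), Chapter 2).

- The Varshamov–Gilbert bound: for $j\ge8$, there is a set $\Omega\subseteq\{0,1\}^j$ with $|\Omega|\ge2^{j/8}$ whose elements are at pairwise Hamming distance at least $j/8$.
- Fano's inequality: if $\sigma$ is uniform on $\Omega$ and the data have law $P_\sigma$, then for any law $P_0$ every decoder errs with probability at least $1-(\max_\sigma\mathrm{KL}(P_\sigma\|P_0)+\log2)/\log|\Omega|$.

The error probability is thus at least $1/2$ when $j\ge32$ and all the divergences are at most $j/50$.

*The hypotheses.* Let $N=n$ for the first bound and $N=n^2/k$ for the second. Put $k'=\lfloor k/2\rfloor$ and $G=\{\lceil ic/k'\rceil:1\le i\le k'\}$. Set

$$j=\max\Big\{32,\ \big\lfloor\min\{k'/16,\ N^{1/(2\beta+1)}\}\big\rfloor\Big\},\qquad\varepsilon=a_0\min\big\{j^{-\beta},\sqrt{j/N}\big\},$$

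where $0<a_0\le10^{-5}$ depends only on $\beta$ and $L$. Then $j\le k'/16$, $N\varepsilon^2\le a_0^2j$ and $\varepsilon\gtrsim\psi(N)$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ and $|\chi|\le1$, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. For $\sigma\in\Omega$, define

$$g_\sigma(u)=\varepsilon\sum_{l=1}^j\sigma_l\,\chi(ju-l+1).$$

These functions belong to $\Sigma(\beta,L)$ if $a_0$ is small enough. For nonempty $\mathcal D\subseteq G$, let $p_{\sigma,\mathcal D}(x)\propto e^{g_\sigma(x/c)}\mathbf 1(x\in\mathcal D)$. Its nonzero values are at least $1/(2k')$, so it belongs to $\mathcal H$.

Each plateau of each bump contains at least $k'/(4j)-2\ge k'/(8j)$ of the points $x/c$, $x\in G$. For distinct $\sigma,\sigma'\in\Omega$, the difference $g_\sigma-g_{\sigma'}$ therefore equals $\varepsilon$ on at least $k'/64$ cells and $-\varepsilon$ on at least $k'/64$ cells.

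Say that $\hat f$ *fits* $\sigma$ if, for some real $v$,

$$|\log\hat f(x)-g_\sigma(x/c)-v|<\varepsilon/2$$

for all $x\in G$ with fewer than $k'/128$ exceptions. By the preceding paragraph, $\hat f$ fits at most one element of $\Omega$. We decode to that element when it exists.

Call $\mathcal D\subseteq G$ *large* if it omits at most $k'/256$ cells of $G$. A cell of $\mathcal D$ at which $|\log(\hat f_{\mathcal D}/p_{\sigma,\mathcal D})|\ge\varepsilon/2$ contributes at least $\varepsilon/(8k')$ to $2d(\hat f_{\mathcal D},p_{\sigma,\mathcal D})$. Hence

$$\mathcal D\text{ is large and }d(\hat f_{\mathcal D},p_{\sigma,\mathcal D})<\varepsilon/4096\quad\Longrightarrow\quad\hat f\text{ fits }\sigma. \tag{8}$$

*Known support.* Take $\mathcal D=G$. By Hoeffding's lemma, the divergence of $p_{\sigma,G}$ from the uniform distribution on $G$ is at most $\varepsilon^2/2$. For $n$ observations it is at most $n\varepsilon^2/2\le j/50$. Fano's inequality and (8) give $R_n\gtrsim\varepsilon\gtrsim\psi(n)$.

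*Unknown support.* We choose the gaps so that the pattern of empty cells carries no information about $\sigma$. Put

$$t=20n/k',\qquad\theta_x=te^{g_\sigma(x/c)},\qquad\gamma=1-\exp(-te^{-\varepsilon})\le t .$$

Include each $x\in G$ in $\mathcal D$ independently with probability $\gamma/(1-e^{-\theta_x})$. This lies in $[e^{-2\varepsilon},1]$, since $(1-e^{-u})/u$ is decreasing. By Markov's inequality, $\mathcal D$ fails to be large with probability at most $512\varepsilon<0.01$.

Given $\mathcal D$, observe independent Poisson counts with means $\theta_x\mathbf 1(x\in\mathcal D)$. If $\mathcal D$ is large, their total has mean at least $19n$. By Chebyshev's inequality it is then below $n$ with probability less than $0.06$. When the total is at least $n$, order the observations at random and compute $\hat f$ from the first $n$. These are i.i.d. from $p_{\sigma,\mathcal D}$.

After averaging over $\mathcal D$, the counts remain independent. Each is zero with probability $1-\gamma$, whatever $\sigma$ is, and is otherwise zero-truncated Poisson with parameter $\theta_x$. The truncated laws form an exponential family in $\log\theta$, with variance

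$$\theta\,\frac{1-e^{-\theta}-\theta e^{-\theta}}{(1-e^{-\theta})^2}\le\theta .$$

Let $P_0$ be the law obtained with $g_\sigma=0$ and the same $\gamma$. A second-order expansion of the log-partition function gives

$$\mathrm{KL}(P_\sigma\|P_0)\le k'\gamma\,\frac{\varepsilon^2}2\,te^{\varepsilon}\le k't^2\varepsilon^2\le1200\,\frac{n^2}k\,\varepsilon^2\le\frac j{50}.$$

The decoder therefore errs with probability at least $1/2$. With probability at least $0.43$, it errs while $\mathcal D$ is large and the total is at least $n$. By (8), $W_n\gtrsim\varepsilon\gtrsim\psi(n^2/k)$. $\square$

*Proof of Corollary 5.1.* Part (i) is immediate from Theorem 5.1. The function $\sqrt t\,\psi(t)$ is nondecreasing and equals one at $t=1$. Hence (3) holds with $B$ depending only on $\beta$ and $L$.

If $\Delta_n\to+\infty$, then $M_n\le e^{-n/k}$ is negligible compared with both $n^{-\alpha}$ and $\sqrt{k/n}$. Thus $M_n=o(R_n)$, which proves (iii).

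If $\Delta_n\to-\infty$, then $n/k^2\to0$. So $M_n\sim e^{-n/k}$ and $R_n=o(M_n)$. Theorem 4.1 gives $U_n/R_n\to\infty$ and $U_n\le(1+o(1))M_n$.

For the matching lower bound, let $p$ be uniform on a uniformly chosen $k$-subset $\mathcal D$ of $\mathcal X$. Given the sample, each empty cell belongs to $\mathcal D$ with probability $(k-|T|)/(c-|T|)$. Since $d(\hat p,p)\ge p(\mathcal D\setminus T)-\hat p(\mathcal D\setminus T)$,

$$U_n\ge E\Big[\frac{k-|T|}k-\frac{k-|T|}{c-k}\Big]=\Big(1-\frac k{c-k}\Big)M_n$$

for $c>k$. This proves (ii). $\square$

### 8.5 Proof of Theorem 6.1

Given the sample, every admissible $r$-tuple of discarded sets has probability $\prod_s2^{|T_s|-n}$. Let $\omega$ be the ordered list of the observations that are not retained, each marked with the splits that discarded it. The list determines $T$, because $T_s$ is the set of levels among the observations discarded by split $s$. It also determines $m=n-|\omega|$.

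The retained sequences compatible with $\omega$ are exactly those in $T^m$, and

$$P_n(\omega,\,Y=y)=\binom nm2^{-rn}\,C(\omega)\prod_{i=1}^mp(y_i),$$

where $C(\omega)$ depends on neither $n$ nor $y$. This proves the first claim. Summing over $y$ gives

$$p(T)P_n(\omega)=\frac{2^r(m+1)}{n+1}P_{n+1}(\omega).$$

Thus Lemma 8.1(i) holds with $2^r$ in place of $2$, and $E_{n+1}m\le(n+1)2^{-r}$.

The distribution $p_T$ belongs to $\mathcal P$. Its marginal supports are $T_1,\dots,T_r$, because every sample point lies in $T$. Jensen's inequality, applied as in Lemma 8.2, now gives

$$E_n\big[p(T)\,d(A(T,Y),p_T)\big]\le\rho\big((n+1)2^{-r}\big).$$

Since $E[1-p(T)]\le\sum_sM_n(p^{(s)})$, the upper bound follows as in Theorem 3.2.

For the lower bound, fix $s$. Draw a subset $S$ of the support of $p^{(s)}$ with probability proportional to $p^{(s)}(S)^n$, and sample from $p$ conditioned on its $s$th coordinate lying in $S$. Given the sample, $S$ is uniform on the sets between $T_s$ and that support. Total variation does not increase on passing to a marginal. The proof of Theorem 4.1(i) therefore applies with $p^{(s)}$ in place of $p$.

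The last claim follows by taking a minimax rule and $\rho(t)=B\sqrt nR_n/\sqrt t$. $\square$

### 8.6 Some Useful Lemmas

The first lemma compares consecutive sample sizes. Its second part is a form of the identity of Good (1953) and Robbins (1968).

**Lemma 8.1.** *Let $n\ge1$, and let $h$ and $g$ be nonnegative functions. Terms with $m=0$ on the right of (i) are taken to be zero.*

*(i)* $\displaystyle E_n[p(T)h(m)]=\frac2{n+1}E_{n+1}[m\,h(m-1)].$

*(ii)* $\displaystyle E_n\sum_{x\in\mathcal D\setminus T}g(x,T\cup\{x\},Y)\le E_{n+1}\sum_{x\in T}\frac{g(x,T,Y)}{(n+1)p(x)}.$

*Proof.* Sum (5) over $y$, and compare sample sizes $n$ and $n+1$ for the same $o$. With $m=n-\sum_xo_x$,

$$p(T)\,P_n(O=o)=\frac{2(m+1)}{n+1}\,P_{n+1}(O=o).$$

At sample size $n+1$, this $o$ leaves $m+1$ retained observations. Multiplying by $h(m)$ and summing over $o$ proves (i).

For $x\in\mathcal D\setminus T$, let $e_x$ be the unit vector at $x$. By (5),

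$$P_{n+1}(O=o+e_x,\,Y=y)=(n+1)p(x)\,P_n(O=o,\,Y=y).$$

The map $(o,y,x)\mapsto(o+e_x,y,x)$ is injective, which proves (ii). $\square$

**Lemma 8.2.** *Under the assumptions of Theorem 3.2, for every $s\ge E_np(T)$,*

$$E_n\big[p(T)\,d(A(T,Y),p_T)\big]\le s\,\rho\big((n+1)s/2\big).$$

*Proof.* Put $\phi(t)=t\rho(t)$ and $\phi(0)=0$. Then $\phi$ is concave and nondecreasing on $[0,\infty)$. Since $p_T\in\mathcal P$ has support $T$, Theorem 3.1, (2) and Lemma 8.1(i) bound the left side by

$$E_n[p(T)\rho(m+1)]=\frac2{n+1}E_{n+1}\phi(m)\le\frac2{n+1}\phi(E_{n+1}m).$$

Lemma 8.1(i) with $h=1$ gives $E_{n+1}m=\frac{n+1}2E_np(T)\le(n+1)s/2$. $\square$

**Lemma 8.3.** *For each integer $\ell\ge0$ there is a rule, not depending on $\beta$, $L$ or $k$, that has rate $C\psi$ on $\mathcal H$ at all sample sizes whenever $\beta\le\ell+1$. The constant $C$ depends only on $\beta$, $L$ and $\ell$.*

*Proof.* The function $t\psi(t)$ is concave and nondecreasing. For $m\le1$ any rule will do, so let $m\ge2$. Let $\bar p$ be the sample proportions of the first $m'=\lfloor m/2\rfloor$ observations.

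Divide $(0,1]$ into $j$ equal intervals. Let $\Pi_j$ be the orthogonal projection in $\mathbb R^{\mathcal D}$ onto the functions that are polynomials in $x/c$ of degree at most $\ell$ on each interval. Its rank is at most $(\ell+1)j$.

By Taylor's theorem, $e^g$ is uniformly within $Cj^{-\beta}$ of such a piecewise polynomial. The normalizing constant of $p$ is at least $e^{-L}|\mathcal D|$, and $p\le e^{2L}/|\mathcal D|$. Therefore

$$E\|\Pi_j\bar p-p\|_2^2\le\|\Pi_jp-p\|_2^2+\frac1{m'}\sum_{x\in\mathcal D}p(x)\Pi_j(x,x)\le\frac C{|\mathcal D|}\Big(j^{-2\beta}+\frac jm\Big).$$

Let $q_j$ be the Euclidean projection of $\Pi_j\bar p$ onto the probability simplex. By the Cauchy–Schwarz inequality,

$$E\,d(q_j,p)\le C\big(j^{-\beta}+\sqrt{j/m}\big),\qquad E\,d(\bar p,p)\le C\sqrt{|\mathcal D|/m}.$$

Take as candidates $\bar p$ and all $q_j$ with $j\le\min\{m,|\mathcal D|\}$ a power of two. If $|\mathcal D|\ge m^{1/(2\beta+1)}$, some $q_j$ has risk at most $Cm^{-\alpha}$. Otherwise $\bar p$ does. Since $|\mathcal D|\le k$, the best candidate has risk at most $C\psi(m)$.

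Select among the $J$ candidates by the minimum distance method, using the remaining observations. Conditionally on the candidates, its expected total variation loss is at most three times the smallest candidate loss plus $C\sqrt{\log(2J)/m}$ (Yatracos (1985); Devroye and Lugosi (2001), Chapter 6). As $J\le2+\log_2\min\{m,k\}$, this last term is also at most $C\psi(m)$. Finally, $\psi(m)\le2\psi(m+1)$. $\square$
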